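# Successor Uncertainties on the Binary Tree: A Short Proof of Directed Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Successor Uncertainties (SU) is a randomised value function method for exploration. Its main guarantee concerns a binary tree MDP: except with probability exponentially small in the number of visits to a state, a sampled policy that reaches the state is more likely to continue than to stop. The existing proof uses five lemmas, including an inequality for Gaussian orthant probabilities in arbitrary dimension, and a two-stage analysis of visit counts. We observe that reaching a state is a threshold event for a single Gaussian variable. The proof then needs only a bivariate regression, one use of convexity and Hoeffding's inequality. Our treatment includes discounting and nonzero posterior means. We recover the published numerical bound on every tree for sufficiently many visits, and show by counterexample that it is false without this qualification.

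## 1 Introduction

An agent facing sparse rewards must often make a long sequence of consistent choices before it learns anything useful. Posterior sampling seeks this consistency by drawing one hypothesis about the environment and following it for a whole episode (Strens, 2000; Osband et al., 2013).

Janz et al. (2019) showed that correct marginal variances of Q values are neither sufficient nor necessary for such behaviour, and proposed SU, whose Q values are correlated across states. Their main theorem on SU (their proposition 3) says that these correlations draw the agent deeper into a binary tree. In this paper we:

1. Reprove that theorem from a single lemma about two Gaussian variables.
2. Obtain the failure bound $e^{-N/18}$ after $N$ visits in the setting of the original proof, and the decay rate $2^{-N+o(N)}$ on any fixed tree.
3. Show that the exponent $0.175$ in the original appendix cannot hold uniformly over tree sizes.
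4. Include short proofs of the two results on propagation of uncertainty.

## 2 Background

A randomised value function method samples a Q function $\hat Q$ at the start of each episode and follows its greedy policy $G(\hat Q)$. Ties are broken uniformly at random.

SU takes $\hat Q(s,a)=\langle\psi^\pi(s,a),w\rangle$. The *successor features* $\psi^\pi$ are the expected discounted sum of state-action embeddings under a reference policy $\pi$ (Dayan, 1993). The vector $w$ is drawn from the posterior of a linear reward model with prior $\mathcal N(0,\theta I)$ and noise variance $\beta$, where $\theta,\beta>0$.

The *binary tree MDP* of size $L$ has decision states $s_0,s_2,\dots,s_{2L-2}$. We call $s_{2i}$ *level* $i$. Episodes start at level $0$. The move DOWN ends the episode, and UP advances one level. Moving UP from level $L-1$ ends the episode with reward one, and all other rewards are zero.

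We use Hoeffding's (1963) inequality in the following form: if $d\sim\mathrm{Bin}(N,q)$ with $q\ge\frac12$, then
$$\Pr\bigl(d\le(\tfrac12-t)N\bigr)\le e^{-2t^2N}\qquad\text{for all }t\ge0.\tag{1}$$

## 3 Exploration and propagation of uncertainty

Fix a policy $\pi$, a discount below one, and a distribution over finite MDPs with uniformly bounded rewards. Let $Q^\pi$ be the resulting random Q function. A model $\hat Q$ *propagates uncertainty* if each of its entries has the same first two moments as the corresponding entry of $Q^\pi$ (cf. O'Donoghue et al., 2018). It *matches the posterior sampling policy* if $G(\hat Q)$ and $G(Q^\pi)$ have the same law.

The following results of Janz et al. motivate SU. They are proved in appendix A and are not needed afterwards.

**Proposition 1.** *Suppose there are at least two actions, the entries of $\hat Q$ are independent, and at each state they are symmetric about a common centre. Then any given sequence of $L$ actions, taken at distinct states, is executed with probability at most $2^{-L}$.*

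**Proposition 2.** *If some entry of $Q^\pi$ has positive variance, then some model matches the posterior sampling policy without propagating uncertainty.*

## 4 Successor Uncertainties on the binary tree

### 4.1 Q function model

We make the three assumptions of Janz et al.: (i) the embeddings are one-hot; (ii) the data consist of episodes of uniform exploration; (iii) the successor features have converged for the uniform policy. We allow any discount $\gamma\in(0,1]$, whereas their calculation takes $\gamma=1$.

Let $u_i$ and $Y_i$ be the sampled reward weights of UP and DOWN at level $i$. By (i), these are independent Gaussians given the data. A weight whose move has been tried $t$ times has variance
$$\nu(t)=(\theta^{-1}+\beta^{-1}t)^{-1}.$$
If the reward has been observed $m$ times, then $u_{L-1}$ has mean $m\theta/(m\theta+\beta)\ge0$. All other means are zero.

Put $\rho=\gamma/2$. By (iii), $\hat Q(s_{2i},\text{DOWN})=Y_i$, and $X_i=\hat Q(s_{2i},\text{UP})$ satisfies
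$$X_i=u_i+\rho\,(X_{i+1}+Y_{i+1}),\qquad X_L=Y_L=0.\tag{2}$$
If successor features are computed from observed transitions only, the second term is absent at levels where UP is untried. All our proofs hold under either convention.

We write $\mathbb P,\mathbb E,\mathbb V$ for posterior probability, mean and variance given the data, and $\Pr$ for probability over the data. For $1\le k\le L-1$, the quantity of interest is
$$p_k=\mathbb P(X_k>Y_k\mid U_k),\qquad U_k=\{X_i>Y_i\text{ for all }i<k\}.$$
This is the probability that the sampled policy moves UP at level $k$, given that it gets there.

### 4.2 The exploration guarantee

We state the theorem and then the lemma on which it rests. Formal statements and complete proofs are in appendix B.1.

**Proposition 3 (Informal statement).** *If level $k$ has been visited $N$ times, then $p_k>\frac12$ except with a probability $\epsilon_N$ that is exponentially small in $N$.*

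**Lemma 4 (Informal statement).** *If $\mathbb V(X_k)>\mathbb V(Y_k)$, then $p_k>\frac12$.*

*Sketch proof.* By equation (2), earlier decisions see level $k$ only through $S=X_k+Y_k$. Reaching level $k$ therefore means that $S$ exceeds an independent threshold. A large sum favours the summand with the larger variance, which gives the lemma.

Now let $\gamma=1$, and suppose UP and DOWN were tried $n$ and $d$ times at level $k$. The $n$ episodes that went UP split as $n'+n''$ at the next level. Convexity of $\nu$ gives
$$\mathbb V(X_k)\ge\nu(n)+\tfrac14\bigl(\nu(n')+\nu(n'')\bigr)\ge\nu(n)+\tfrac12\nu(n/2)>\nu(n/2).$$
Since $\mathbb V(Y_k)=\nu(d)$, failure requires $n>2d$, which has probability at most $e^{-N/18}$. The last level is treated in the appendix. ∎

### 4.3 On the published constant

Proposition 3 is the statement in the main text of Janz et al. Their appendix adds the bound
$$\epsilon_N<B_N:=0.75^Ne^{-N/50}+(1-0.75^N)\,e^{-0.175N}.$$
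We prove this bound for all $N$ above a threshold depending on $L,\theta,\beta,\gamma$. We do not prove it for all $N$ and $L$, because that statement is false.

**Proposition 5.** *Let $\theta=\beta=1$, $k=1$ and $\gamma\in(0,1]$. For $L=20$ and $N=200$, we have $\epsilon_N>B_N$. For $L=N\to\infty$ along multiples of four, we have $\epsilon_N\ge e^{-(I+o(1))N}$, where $I=\frac34\ln3-\ln2<0.131$. Both claims also hold conditionally on no reward having been observed.*

The proof is in appendix B.2. The discrepancy arises in the original expansion of $\mathbb V(X_k)$. For $\gamma=1$, a reward $j$ levels ahead enters $X_k$ with coefficient $2^{-j}$. Its variance must therefore be multiplied by $4^{-j}$, but the expansion multiplies it by $2^{-j}$.

### 4.4 Comparison to existing arguments

The only earlier proof we know is that of Janz et al., and the plan of comparing two variances and applying Hoeffding's inequality is theirs. They reach the variance condition by computing the covariances of the differences $X_i-Y_i$, which they take to be centred. They then prove a general orthant inequality by reflecting Gaussian space and constructing a polytope of positive measure. Slepian's (1962) comparison theorem would give the non-strict form of that inequality, at the price of importing a stronger result. The threshold observation removes the need for both the covariances between levels and the orthant inequality.

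The remaining step in lemma 4 is classical. It is a strict Gaussian instance of the fact that positive regression dependence implies positive quadrant dependence (Lehmann, 1966), and we prove it directly. Efron (1965) studies monotonicity given a sum more generally, and Evans et al. (2014) study a related advantage of high-variance competitors.

## 5 Conclusion

The preference of SU for deeper states has a one-dimensional explanation. Arrival at a state is evidence that the sum of its two Q values is large, and that evidence favours the more uncertain action. This gives a short proof of the exploration guarantee. In the undiscounted problem before any reward is found, the best exponent valid for all trees and hyperparameters lies between $1/18$ and $0.131$. We leave its exact value open.

## A Appendix to section 3: proofs of propositions 1 and 2

The first proof is essentially the symmetry argument of Janz et al. The second keeps their rescaling step and dispenses with their Gumbel construction.

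*Proof of proposition 1.* For actions $a\ne b$, the difference $D=\hat Q(s,a)-\hat Q(s,b)$ is symmetric about zero. Hence $a$ is selected at $s$ with probability at most $\mathbb P(D>0)+\frac12\mathbb P(D=0)=\frac12$. The values at a newly visited state are independent of the episode so far, so these bounds multiply. ∎

*Proof of proposition 2.* Take $\hat Q=2Q^\pi$. The greedy policy is unchanged, while a finite positive variance is multiplied by four. ∎

## B Appendix to section 4

Fix a level $1\le k\le L-1$ visited $N\ge1$ times, and write $X=X_k$, $Y=Y_k$, $U=U_k$. Let $n$ and $d=N-n$ count the UP and DOWN moves made there. Given the data, $X$ and $Y$ are independent Gaussians with $\mathbb EX\ge0=\mathbb EY$ and $\mathbb V(Y)=\nu(d)$.

Probabilities over the data are conditional on $N$. The $N$ continuations from level $k$ are independent, so $d\sim\mathrm{Bin}(N,\frac12)$. Conditioning also on no reward keeps them independent and identically distributed. It raises the probability of DOWN, since that move is never rewarded. Thus inequality (1) applies to $d$ in both cases.

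### B.1 Proofs for section 4.2

**Lemma 4 (Formal statement).** *If $\mathbb V(X)>\mathbb V(Y)$, then $p_k>\frac12$. If $\mathbb V(X)<\mathbb V(Y)$ and $\mathbb EX=0$, then $p_k<\frac12$.*

*Proof.* Let $S=X+Y$. For $i<k$, unrolling equation (2) gives $X_i-Y_i=W_i+\rho^{k-i}S$, where $W_i$ involves only weights at levels before $k$. Therefore
$$U=\{S>T\},\qquad T=\max_{i<k}\bigl(-\rho^{\,i-k}W_i\bigr),$$
and $T$ is independent of $(X,Y)$.

Suppose $\mathbb V(X)>\mathbb V(Y)$, and write
$$X-Y=\alpha S+Z,\qquad \alpha=\frac{\mathbb V(X)-\mathbb V(Y)}{\mathbb V(X)+\mathbb V(Y)}>0.$$
The nondegenerate Gaussian $Z$ is uncorrelated with $S$, and so independent of it. Hence $\mathbb P(X>Y\mid S=s)=\mathbb P(Z>-\alpha s)$ is strictly increasing in $s$. For every real $t$, its average over $\{S>t\}$ thus exceeds its overall average:
$$\mathbb P(X>Y\mid S>t)>\mathbb P(X>Y)\ge\tfrac12.$$
Multiplying by $\mathbb P(S>t)$ and integrating against the law of $T$ gives $\mathbb P(X>Y,\,U)>\frac12\mathbb P(U)$. For the second claim, exchange $X$ and $Y$. ∎

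**Proposition 3 (Formal statement).** *Under assumptions (i)–(iii), let $\epsilon_N=\Pr(p_k\le\frac12)$.*

*(a) Conditionally on no reward having been observed,*
$$\epsilon_N\le\exp\Bigl(-\frac{\gamma^4N}{2(2+\gamma^2)^2}\Bigr),$$
*which equals $e^{-N/18}$ when $\gamma=1$. For $k\le L-2$, the same bound holds without the conditioning.*

*(b) There is a constant $M=M(L,\theta,\beta,\gamma)$ such that $p_k>\frac12$ whenever $d>M$. Consequently, for every $k$ and with or without the conditioning, $\epsilon_N\le(N+1)^M2^{-N}$, and $\epsilon_N\le e^{-0.18N}<B_N$ for $N\ge5M$.*

Part (a) already covers the zero-mean setting of the original proof. Part (b) adds the last level after a reward has been found, and recovers the published constant.

*Proof of (a).* Put $c=1+\gamma^2\in(1,2]$. We claim that $n\le cd$ implies $\mathbb V(X)>\nu(d)$.

If $n=0$, then $\mathbb V(X)\ge\nu(0)>\nu(d)$. If $n>0$, then $k\le L-2$, because moving UP at the last level yields a reward. The $n$ episodes then split as $n'+n''$ at level $k+1$. By equation (2) and convexity of $\nu$,
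$$\mathbb V(X)\ge\nu(n)+\frac{\gamma^2}{4}\bigl(\nu(n')+\nu(n'')\bigr)\ge\nu(n)+\frac{\gamma^2}{2}\,\nu(n/2)>\frac{\nu(d)}{c}+\frac{\gamma^2\nu(d)}{c}=\nu(d).$$
The strict inequality uses $\nu(n)\ge\nu(cd)>\nu(d)/c$, together with $n/2\le d$ and $c\le2$.

By lemma 4, failure therefore requires $n>cd$, that is, $d<N/(2+\gamma^2)$. Apply inequality (1) with $t=\gamma^2/(4+2\gamma^2)$. ∎

*Proof of (b).* Suppose $p_k\le\frac12$, so that $\mathbb V(X)\le\nu(d)$ by lemma 4. Since $d\le\beta/\nu(d)$, it suffices to bound $\nu(d)$ below by a positive constant.

If no reward has been observed, consider the first level from $k$ onwards at which UP is untried. Its weight has variance $\theta$ and enters $X$ with coefficient at least $\rho^L$. Thus $\nu(d)\ge\mathbb V(X)\ge\rho^{2L}\theta$.

If a reward has been observed, put $\delta=\rho^L\theta/(\theta+\beta)$, so that $\mathbb EX\ge\delta$. Consider the event that $u_i\ge\mathbb Eu_i$ and $0<Y_i<\delta$ for all $i$. On this event $X_i\ge\delta>Y_i$ at every level. The weights are independent with variances at most $\theta$, so the event has probability at least
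$$\kappa=2^{-L}\bigl(\Phi(\delta/\sqrt\theta)-\tfrac12\bigr)^L>0,$$
where $\Phi$ is the standard normal distribution function. Using $p_k\le\frac12$ and then Chebyshev's inequality,
$$\kappa\le\mathbb P(X>Y,\,U)\le\mathbb P(X\le Y)\le2\nu(d)/\delta^2.$$

We may therefore take $M=\beta/\min\{\rho^{2L}\theta,\ \kappa\delta^2/2\}$. This gives
$$\epsilon_N\le\Pr(d\le M)\le2^{-N}\sum_{j\le M}\binom Nj\le(N+1)^M2^{-N}.$$
For $N\ge5M$, inequality (1) with $t=0.3$ gives $\epsilon_N\le e^{-0.18N}<e^{-0.175N}\le B_N$. ∎

The case omitted from (a) admits no decaying bound that is uniform in the hyperparameters. Take $k=L-1$, $N$ odd and $\theta=\beta\to\infty$. For each data set, $\hat Q/\sqrt\theta$ has a fixed covariance and a mean tending to zero. By lemma 4, the limit of $p_k$ is below $\frac12$ whenever $n>d$, an event of probability $\frac12$.

### B.2 Proofs for section 4.3

*Proof of proposition 5.* Here $\nu(t)=1/(1+t)$. Write $N=4j$, and condition on $d=j-1$ and $n=3j+1$, so that $\mathbb V(Y)=1/j$.

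For $i\ge1$, each of the two counts at level $1+i$ has law $\mathrm{Bin}(n,2^{-i})$. The corresponding weights enter $X$ with coefficients at most $2^{-i}$. We use a standard consequence of the binomial theorem (Chao and Strawderman, 1972):
$$\sum_{r=0}^n\binom nr\frac{q^r(1-q)^{n-r}}{1+r}=\frac{1-(1-q)^{n+1}}{(n+1)q}\le\frac1{(n+1)q}.$$
It shows that the average of $\mathbb V(X)$ over the remaining data is at most
$$\frac1{n+1}\Bigl(1+2\sum_{i\ge1}4^{-i}\,2^i\Bigr)=\frac3{3j+2}.$$
By Markov's inequality, $\mathbb V(X)<1/j$ with probability at least $2/(3j+2)$. By a union bound, a reward is observed with probability at most $(3j+1)2^{2-L}$. When $\mathbb V(X)<1/j$ and no reward is observed, lemma 4 gives $p_1<\frac12$. Hence
$$\epsilon_N\ge2^{-4j}\binom{4j}{j-1}\Bigl(\frac2{3j+2}-(3j+1)\,2^{2-L}\Bigr).\tag{3}$$
The data sets counted here contain no reward, so inequality (3) remains valid after conditioning on that event.

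For $j=50$ and $L=20$, the bracket exceeds $1/80$ and $2^{-200}\binom{200}{49}>9\times10^{-14}$. Thus
$$\epsilon_{200}>10^{-15},\qquad\text{whereas}\qquad B_{200}\le0.75^{200}+e^{-35}<7\times10^{-16}.$$
For $L=4j\to\infty$, the bracket is of order $1/j$, and Stirling's formula gives $2^{-4j}\binom{4j}{j-1}=e^{-(I+o(1))N}$. ∎
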